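\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\hatm}{\hat m_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\FDR}{\mathit{FDR}}
\newcommand{\Fs}{\FDR^{*}}
\newcommand{\Fe}{\FDR^{\mathrm{eq}}}
\newcommand{\Fz}{\FDR^{0}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Worst-case FDR of adaptive procedures under Gaussian dependence
and the role of equicorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Benjamini--Hochberg procedures estimate the number $m_0$ of true null
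hypotheses. Their false discovery rate (FDR) under dependence is customarily
assessed by simulating equicorrelated Gaussian statistics. We show that this
model is asymptotically the worst case for the standard procedures. We allow
one- or two-sided Gaussian tests, any null correlation matrix in which all but a
vanishing fraction of the entries are at most $\rho\in(0,1)$, and arbitrary
nonnull $p$-values. We let $m_0\to\infty$ and then the nominal level $q\to0$.
For additive estimators satisfying a regular variation condition we find the
worst-case FDR, including its leading constant. It is attained by equicorrelated
nulls and a small fraction of infinitely strong signals. It equals
$q^{1-\rho+o(1)}$ for Storey's procedure and $q^{1-\rho/2+o(1)}$ for the sum and
log procedures of Zeisel, Zuk and Domany. For regular monotonic estimators
satisfying the same condition, equicorrelation is worst up to a factor of two.
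The upper bounds use a recent bound of Wei for the nonadaptive procedure, which
is not needed for one-sided tests with nonnegative correlations. We also give
finite-sample bounds under positive regression dependence, where the worst-case
FDR of the step-up sum procedure is exactly $\sqrt q$ for $q\le1/4$.

\medskip\noindent
\textit{Keywords:} False discovery rate, adaptive procedures, Gaussian
dependence, least favorable configuration.
\end{abstract}

\section{Introduction.}

A study that tests thousands of hypotheses, such as a search for differentially
expressed genes, usually reports a list of discoveries together with a bound on
the expected fraction of errors in it. Suppose that $m_0$ of the $m$ null
hypotheses are true, that $R$ hypotheses are rejected, and that $V$ of the
rejected ones are true. The false discovery rate is
\[
 \FDR=E(V/R^+),\qquad R^+=\max(R,1).
\]
The procedure of \citet{BH}, abbreviated BH, compares the ordered $p$-values
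$p_{(i)}$ with $iq/m$. Its FDR is at most $qm_0/m$ under independence and under
the positive dependence condition PRDS of \citet{BY}. Adaptive procedures try to
recover the factor $m_0/m$ by using an estimator $\hatm$ in place of $m$. Three
examples are
\begin{equation}\label{eq:three}
\begin{aligned}
 \text{STS:}\quad&\hatm=(1+\#\{i:p_i>\lambda\})/(1-\lambda),\\
 \text{IBHsum:}\quad&\hatm=C(m)\min\bigl[m,\max\bigl(s(m),2\textstyle\sum_ip_i\bigr)\bigr],\\
 \text{IBHlog:}\quad&\hatm=2-\textstyle\sum_i\log(1-p_i).
\end{aligned}
\end{equation}
The first is due to \citet{STS}. The other two are due to \citet{ZZD}, the sum
estimator being a corrected form of that of \citet{PC}. Of the correction factors
we only use that $1\le C(m)\to1$ and $s(m)/m\to0$. All three procedures control
the FDR for independent tests.

Test statistics in applications are correlated. The earlier work that bears on
this difficulty is of two kinds.
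\begin{enumerate}
\item \textit{Adaptive procedures under particular forms of dependence.}
\citet{STS} proved asymptotic control under weak dependence. \citet{BR09}
computed the FDR of several adaptive procedures when all $p$-values coincide.
They, and more recently \citet{Goeman}, also constructed different procedures that
are valid under PRDS. For the procedures \eqref{eq:three} under correlation that
does not die out, the evidence comes mainly from simulations of equicorrelated
Gaussian statistics [\citet{BKY,BR09,ZZD}].
\item \textit{The nonadaptive procedure under Gaussian dependence.}
\citet{FDR07} and \citet{RV} analyzed BH in the equicorrelated model.
\citet{Dob} showed that BH can exceed its level for two-sided Gaussian tests.
\citet{Lei} found that its worst-case FDR over two-sided one-factor models has
order $q\sqrt{\log(1/q)}$, and \citet{Wei} obtained bounds that hold uniformly
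over all correlation matrices.
\end{enumerate}

In the equicorrelated simulations of \citet{ZZD}, IBHsum stayed near its nominal
level, IBHlog exceeded it, and STS exceeded it by much more. The authors took this
as a reason to prefer their estimators, while warning that a simulation covers
only the configurations it tries. This leaves two questions. Is the ranking a
property of the procedures themselves? And could another correlation matrix, with
correlations no larger, be much worse than the one simulated?

We answer both questions in the limit of many true nulls and a small level.
Suppose that the null statistics are Gaussian and that almost all of their
correlations are at most $\rho\in(0,1)$. No factor structure is assumed, and the
nonnull $p$-values may depend on the null ones in any way. Our main result,
Theorem~\ref{thm:main}, gives the worst-case FDR up to a factor $1+o(1)$ for a
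class of estimators that includes \eqref{eq:three}. It also shows that the
equicorrelated model attains this value. The resulting rates appear in
Table~\ref{tab}, and they confirm the ranking. They also show that all three
procedures inflate the FDR by a power of $1/q$ at every $\rho>0$, in contrast
with the logarithmic inflation found for BH. Theorem~\ref{thm:all} gives a
weaker comparison with the equicorrelated model that holds at every level, for
every regular monotonic estimator. We begin with finite-sample bounds under PRDS,
which are much simpler and show the mechanism.

\begin{table}[ht]
\centering
\caption{Worst-case FDR of the three step-up procedures. The PRDS column is a
supremum over all $m$. In the Gaussian column $m_0\to\infty$ and then $q\to0$;
the constant $K_\rho$ is given in Corollary~\ref{cor:rates}.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
 & PRDS & Gaussian, correlations at most $\rho$\\
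\hline
IBHsum & $\sqrt q$ \ (for $q\le1/4$) &
 $\sim K_\rho\,(q/2)^{1-\rho/2}\{\log(1/q)\}^{-\rho/4}$\\
IBHlog & root $x$ of $x+(1-x)\log(1-x)=q$ &
 $\sim K_\rho\,q^{1-\rho/2}\{\log(1/q)\}^{-\rho/4}$\\
STS & $\lambda+(1-\lambda)q$ & $q^{1-\rho+o(1)}$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and a bound under positive dependence.}

Throughout, $0<q<1$ and each null $p$-value is uniform on $[0,1]$. We write
$n=m_0$ and list the true nulls first. An estimator is a family of measurable
functions $\hatm:[0,1]^m\to(0,\infty]$, one for each $m$, and we put $X=\hatm/n$.

\begin{definition}\label{def:est}
An estimator is \emph{monotonic} if it is nondecreasing in each $p$-value and does
not increase when a $p$-value is deleted. It is \emph{additive with score $g$} if
$g:[0,1]\to[0,\infty]$ is nondecreasing, $\int_0^1g=1$, and for some $\eps_m\to0$
\[
 (1-\eps_m)\min\Bigl\{m,\sum_{i=1}^m g(p_i)\Bigr\}\le\hatm
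 \le(1+\eps_m)\sum_{i=1}^m g(p_i)+\eps_m m .
\]
\end{definition}

The first notion is that of \citet{ZZD}. Sums of transformed $p$-values were
studied under independence by \citet{DM}. The estimators \eqref{eq:three} are
additive, with scores $\one\{u>\lambda\}/(1-\lambda)$, $2u$ and $-\log(1-u)$.

\begin{definition}\label{def:proc}
Fix a cap $\lambda\in(0,1]$ and let $t_i=\min(\lambda,iq/\hatm)$. The
\emph{step-up} adaptive procedure rejects the $R$ smallest $p$-values, where $R$ is
the largest $i$ with $p_{(i)}\le t_i$. The \emph{step-down} procedure takes the
largest $i$ with $p_{(j)}\le t_j$ for all $j\le i$. In both cases $R=0$ if there is
no such $i$. For STS the cap is the $\lambda\in(0,1)$ in \eqref{eq:three}, and for
the IBH procedures it is $1$.
\end{definition}

The $p$-values are PRDS if $\Pr(\vec p\in D\mid p_i=u)$ is nondecreasing in $u$
for every increasing set $D$ and every true null $i$. Under independence, the
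bound of \citet{BKY} and \citet{ZZD} involves the mean reciprocal of the
estimator. Under PRDS its lower tail takes over that role.

\begin{thm}\label{thm:prds}
Let the $p$-values be PRDS and let $\hatm$ be nondecreasing in each of them. Then
both adaptive procedures satisfy
\[
 \FDR\le\frac{q+E(\theta-X)_+}{\theta}\qquad\text{for every }\theta>0 .
\]
\end{thm}

\begin{corollary}\label{cor:prds}
Consider one of the three step-up procedures \eqref{eq:three}, with score $g$.

\textup{(a)} The supremum of its FDR over all $m$ and all PRDS distributions is the
solution $x$ of $\int_0^xg=q$. For IBHsum we assume here that $q\le1/4$.

\textup{(b)} Suppose that the $p$-values are PRDS and that the null ones come from
one-sided tests on jointly Gaussian statistics with pairwise correlations at most
$\rho\in(0,1)$. Let $U,\xi$ be independent standard normal variables, let $\Pb$ be
the normal upper tail, and put
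$Y=E[g(\Pb(\sqrt\rho\,U+\sqrt{1-\rho}\,\xi))\mid U]$. Then, for $0<\theta\le1$,
\[
 \FDR\le\frac1\theta\Bigl\{q+E(\theta-Y)_+
 +\frac{(\int_0^1g^2-1)^{1/2}}{2\sqrt{m_0}}\Bigr\}.
\]
\end{corollary}

The proofs are in Supplement~A. For $q=0.05$ and $\lambda=1/2$, the values in (a)
are $0.224$ for IBHsum, $0.299$ for IBHlog and $0.525$ for STS. They are approached
when, on a rare event, all null $p$-values become small together. Such an event
both creates candidates for rejection and lowers the estimator. Part (b) limits
this effect when the correlations are bounded, but it is only an upper bound, and
it does not cover two-sided tests or general correlation matrices. We turn to
these now.

\section{The Gaussian model.}

Let $(Z_1,\dots,Z_n)$ be centered Gaussian with unit variances and correlation
matrix $\Sigma$. The null $p$-values are $p_i=p(Z_i)$. For one-sided tests we put
\[
 d=1,\qquad p(z)=\Pb(z),\qquad [z]=\max(z,0),
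\]
and for two-sided tests
\[
 d=2,\qquad p(z)=2\Pb(|z|),\qquad [z]=|z| .
\]
Fix $\rho\in(0,1)$. Let $\sigma=\sqrt{1-\rho}$, and let $\phi$ be the standard
normal density.

\begin{definition}\label{def:model}
A sequence of such models with $n\to\infty$ is \emph{$\rho$-bounded} if
\[
 \#\{(i,j):\Sigma_{ij}>\rho\}=o(n^2).
\]
The number of nonnull $p$-values, and their joint law with the null ones, are
arbitrary. For a given procedure, $\Fs(q)$ is the supremum of $\limsup_n\FDR$ over
all $\rho$-bounded sequences.

In the \emph{equicorrelated model} with signal fraction $a\ge0$, all off-diagonal
entries of $\Sigma$ equal $\rho$ and there are $\lceil an\rceil$ nonnull
$p$-values, all zero. We write $\Fe(q)$ for the supremum over $a$ of
$\liminf_n\FDR$ in this model, and $\Fz(q)$ for the value at $a=0$.
\end{definition}

Thus $\Fz\le\Fe\le\Fs$. A $\rho$-bounded sequence may contain negative
correlations, any number of latent factors, and perfectly correlated blocks of
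size $o(n)$.

Let $F_w$ be the distribution function of $p(\sqrt\rho\,w+\sigma\xi)$, where $\xi$
is standard normal. In the equicorrelated model the null $p$-values are
i.i.d.\ $F_U$ given a standard normal common factor $U$. For $w\ge0$, $F_w(t)$ is
nondecreasing in $w$, and $F_w\le F_{[w]}$ for every real $w$. The ratio of the
$N(\sqrt\rho\,w,\sigma^2)$ density to $\phi$ at the point $z$ is
\begin{equation}\label{eq:lr}
 \sigma^{-1}\exp\{w^2/2-(\sqrt\rho\,z-w)^2/(2\sigma^2)\}.
\end{equation}
For $d=1$ this is the density of $F_w$ at $p(z)$. For $d=2$ that density is the
average of \eqref{eq:lr} at $z$ and $-z$, and one of these two values is at most
$1/\sigma$. In both cases,
\begin{equation}\label{eq:dens}
 F_w'(t)\le(e^{w^2/2}+1)/(d\sigma)\qquad\text{for all $t$ and $w$.}
\end{equation}

The estimator will enter our results only through its response to the common
factor.

\begin{definition}\label{def:profile}
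The \emph{profile} of an additive estimator is $T(w)=\int g\,dF_w$, $w\ge0$.
A monotonic estimator is \emph{regular with profile $T$} if
$T:[0,\infty)\to(0,\infty)$ is continuous and the following hold for each $w\ge0$.
\begin{enumerate}
\item For an i.i.d.\ sample of size $m$ from $F_w$, $\hatm/m\to T(w)$ in probability.
\item For every $\eps>0$ there is $\delta>0$ such that $\hatm/m\ge T(w)-\eps$
whenever $m\ge1/\delta$ and the empirical distribution function of the $p$-values is
at most $F_w+\delta$.
\end{enumerate}
A profile has \emph{index} $\gamma\in(0,\infty)$ if $\psi(y)=T(\sqrt{2\log y})$
satisfies $\psi(sy)/\psi(y)\to s^{-\gamma}$ as $y\to\infty$, for every $s>0$.
\end{definition}

Profiles of either kind are positive, continuous and nonincreasing. Examples of
regular monotonic estimators are $\hatm=m$, STS, IBHlog, and minima or maxima of
finitely many of these.

\begin{claim}\label{cl:profile}
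\textup{(a)} If $g(u)\sim cu^\beta$ as $u\to0$, with $c,\beta>0$, then the profile
has index $\gamma=\beta\rho/(1+\beta\sigma^2)$, and as $w\to\infty$
\[
 T(w)\sim c\,(1+\beta\sigma^2)^{\beta-1/2}
 \Bigl(\frac{d}{\sqrt{2\pi\rho}\,w}\Bigr)^{\beta}e^{-\gamma w^2/2}.
\]
\textup{(b)} For every $\lambda\in(0,1)$ the profile of STS has index
$\gamma=\rho/(1-\rho)$.
\end{claim}

\begin{proof}
Let $Z\sim N(\mu,\sigma^2)$ with $\mu=\sqrt\rho\,w$, so that $T(w)=Eg(p(Z))$.

(a) Fix a large $z_0$. By \eqref{eq:lr} and $\int g=1$, the event $Z\le z_0$
contributes at most $\exp\{-(\rho/\sigma^2+o(1))w^2/2\}$. This is negligible because
$\rho/\sigma^2>\gamma$. As $z\to\infty$ we have $g(p(z))\sim c\{d\phi(z)/z\}^\beta$.
The product of $e^{-\beta z^2/2}$ and the density of $Z$ equals
$(1+\beta\sigma^2)^{-1/2}e^{-\gamma w^2/2}$ times a normal density with mean
$\mu/(1+\beta\sigma^2)$ and fixed variance. Integrating $z^{-\beta}$ against this
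density over $z>z_0$, and then letting $z_0\to\infty$, gives the formula.

(b) Put $z_\lambda=\Pb^{-1}(\lambda/d)$. Then
$(1-\lambda)T(w)\sim\Pb((\mu-z_\lambda)/\sigma)$. This is asymptotic to a constant
times $w^{-1}e^{\mu z_\lambda/\sigma^2}e^{-\rho w^2/(2\sigma^2)}$, and the first two
factors are slowly varying functions of $e^{w^2/2}$.
\end{proof}

We need one known result about the nonadaptive procedure. For a nonempty set $I$ of
true nulls let $S_I=\min_k|I|\,p_{(k:I)}/k$, where $p_{(k:I)}$ is the $k$th smallest
$p$-value in $I$. There is an absolute constant $C_0\ge1$ such that, for every $I$,
every $\Sigma$ and both values of $d$,
\begin{equation}\label{eq:simes}
 \Pr(S_I\le\alpha)\le C_0\alpha,\qquad 0<\alpha<1 .
\end{equation}
This follows from Theorem~2.2 of \citet{Wei}. By that theorem, when the number of
false nulls is fixed, the FDR of BH is at most a constant times its level, uniformly
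in $m_0$ and $\Sigma$. For one-sided tests with nonnegative correlations,
\eqref{eq:simes} holds with $C_0=1$ by \citet{BY}. Restricted to that class, which
contains the one-sided equicorrelated model, our results do not depend on Wei's.

\section{Is equicorrelation the worst case?}

Given $U=w$, the null $p$-values of the equicorrelated model are concentrated near
zero by a factor of at most about $e^{w^2/2}/(d\sigma)$, while the estimator is about
$nT(w)$. The procedure breaks down when the first effect outweighs the second. For
small $q$ we therefore define $w_q>0$ as the unique solution of
\begin{equation}\label{eq:wq}
 q\,e^{w^2/2}=d\sigma\,T(w).
\end{equation}
Note that $w_q\to\infty$ as $q\to0$.

\begin{thm}\label{thm:main}
Fix $\rho\in(0,1)$ and $d\in\{1,2\}$. Consider the step-up or step-down adaptive
procedure, with any fixed cap, for an estimator whose profile has index
$\gamma\in(0,\infty)$. Put
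\[
 \Delta(q)=\Bigl(1+\frac1\gamma\Bigr)\,d\,\Pb(w_q).
\]
\textup{(a)} If the estimator is additive, then as $q\to0$
\[
 \Fs(q)\sim\Fe(q)\sim\Delta(q).
\]
\textup{(b)} If the estimator is monotonic and regular, then as $q\to0$
\[
 (1-o(1))\,\Delta(q)\le\Fe(q)\le\Fs(q)\le(2+o(1))\,\Delta(q).
\]
In both cases $\Fs(q)=q^{1/(1+\gamma)+o(1)}$.
\end{thm}

The proof is in Supplements~B--D. The upper bound has three stages. First, the
empirical distribution of the null $p$-values is approximated by an average of
distributions $F_{W_i}$, where the $W_i$ are standard normal with arbitrary
correlations. Second, the estimator can become small only if nearly all the $[W_i]$
are large at once. This is too improbable to matter unless nearly all the $W_i$ are
almost perfectly correlated with a single variable. Third, a matrix of this nearly
one-factor form is compared with the equicorrelated one. The comparison rests on
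the fact that $E[e^{W_i^2/2}\mid U]=e^{U^2/2}/|r|$ when a standard normal $U$ has
correlation $r$ with $W_i$. Departures from a single factor therefore create no extra
small $p$-values on average, and by convexity they cannot lower an additive estimator
at leading order.

\begin{corollary}\label{cor:rates}
Fix $\rho\in(0,1)$ and let $q\to0$. For both the step-up and the step-down procedure,
the following hold.

\textup{(a)} With $c=2$ for IBHsum and $c=1$ for IBHlog,
\[
 \Fs(q)\sim K_\rho\,(q/c)^{1-\rho/2}\{\log(1/q)\}^{-\rho/4},
\]
where
\[
 K_\rho=\frac{2\,d^{\,\rho-1}(2-\rho)^{-\rho/4}}{\rho\sqrt{2\pi}}
 \Bigl\{\frac{2\pi\rho}{(1-\rho)(2-\rho)}\Bigr\}^{(2-\rho)/4}.
\]
\textup{(b)} For STS with any fixed $\lambda\in(0,1)$, $\Fs(q)=q^{1-\rho+o(1)}$.

\textup{(c)} For an additive estimator with $g(u)\sim cu^\beta$ at zero, where
$c,\beta>0$, $\Fs(q)=q^{1-\rho\beta/(1+\beta)+o(1)}$.
\end{corollary}

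\begin{proof}
Parts (b) and (c) follow from Theorem~\ref{thm:main} and Claim~\ref{cl:profile}. In
(a) we have $\beta=1$, so $1+1/\gamma=2/\rho$ and $1/(1+\gamma)=1-\rho/2$. Equation
\eqref{eq:wq} gives
\[
 e^{-(1+\gamma)w_q^2/2}\sim\frac{q\,w_q}{c\,d^2}
 \Bigl\{\frac{2\pi\rho}{(1-\rho)(2-\rho)}\Bigr\}^{1/2},
 \qquad w_q^2\sim(2-\rho)\log(1/q).
\]
Substitute these in $\Pb(w_q)\sim\phi(w_q)/w_q$.
\end{proof}

In terms of the exponent, the IBH procedures at correlation $\rho$ behave like STS at
correlation $\rho/2$. The worst case of IBHlog exceeds that of IBHsum by the limiting
factor $2^{1-\rho/2}$.

The next theorem requires neither an index nor a small level. It bounds the worst
case by the outcome of a single experiment, in which the statistics are equicorrelated
and every null is true.

\begin{thm}\label{thm:all}
There is an absolute constant $C$ such that, for every $\rho,q\in(0,1)$, both values
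of $d$ and every regular monotonic estimator, the step-up procedure with cap $1$
satisfies
\[
 \Fz(q)\le\Fs(q)\le C\,\Fz(q)\Bigl\{\log\frac{e^2}{\Fz(q)}\Bigr\}^{3/2}.
\]
\end{thm}

\begin{example}\label{ex}
The power $3/2$ cannot be lowered. For $\hatm=m$ and fixed $\rho$ we have
$\Fz(q)=O(q/\sqrt{\log(1/q)})$, whereas $\Fs(q)\ge e^{-1}q\log(1/q)$. The first
estimate is in line with \citet{FDR07}, and the second uses a construction of
\citet{Su}.
\end{example}

Theorem~\ref{thm:all} and the two estimates are proved in Supplement~E.

\section{Discussion.}

For Gaussian statistics, with many true nulls and a small level, the equicorrelated
model is the right test case for the procedures \eqref{eq:three}. No other correlation
structure obeying the same bound, and no choice of nonnull $p$-values, raises their FDR
by more than a factor $1+o(1)$. The least favorable signal fraction found in
Supplement~D is positive but tends to zero with $q$, so simulations should include
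small fractions of strong signals.

The robustness of an additive estimator is governed by its score near zero. The STS
score vanishes there, the two IBH scores are linear, and a score of order $u^\beta$
with small $\beta$ brings the exponent as close to $1$ as desired. The price of a score
that is larger near zero is a larger upward bias from real signals.

Theorem~\ref{thm:main} is an iterated limit. We do not claim that its formula is
numerically accurate at $q=0.05$; for finite $m$ and conventional levels the available
guarantee is Corollary~\ref{cor:prds}. We also do not know whether the factor $2$ in
Theorem~\ref{thm:main}(b) is needed, or whether equicorrelation remains least
favorable when $q$ decreases quickly with $m_0$.

\appendix
\newcommand{\supp}[1]{\refstepcounter{section}%
\section*{Supplement \thesection: #1}}

\supp{Proofs of Theorem~\ref{thm:prds} and Corollary~\ref{cor:prds}.}

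We use the following consequence of Lemma~3.2 of \citet{BR08}. If the $p$-values are
PRDS and $\tau\ge0$ is a nonincreasing function of them, then
$E[\one\{p_i\le\tau\}/\tau]\le1$ for every true null $i$, with $0/0=0$.

For both procedures $\tau=qR/\hatm$ is nonincreasing, and every rejected $p$-value is
at most $\tau$. Hence, with $0\cdot\infty=0$,
\[
 E\Bigl[X\frac V{R^+}\Bigr]\le\frac qn\sum_{i\le n}
 E\frac{\one\{p_i\le\tau\}}{\tau}\le q .
\]
Since $0\le V/R^+\le1$, we have $\theta V/R^+\le XV/R^++(\theta-X)_+$. Taking
expectations proves Theorem~\ref{thm:prds}.

Let $\bar g=n^{-1}\sum_{i\le n}g(p_i)$. For STS and IBHlog, $X\ge\bar g$. For IBHsum,
$X\ge\min(1,\bar g)$. So $(\theta-X)_+\le(\theta-\bar g)_+$, provided that $\theta\le1$
in the case of IBHsum.

\medskip\noindent\textit{Part} (a). Take $\theta=g(x)$, which for IBHsum is
$2\sqrt q\le1$. By convexity,
\[
 E(\theta-\bar g)_+\le\int_0^1(\theta-g)_+=\theta x-q ,
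\]
so $\FDR\le x$.

Conversely, let $0<x'<x$ and let all nulls be true. With probability $x'$ draw the
$p$-values i.i.d.\ uniform on $[0,x']$, and otherwise draw them i.i.d.\ uniform on
$(x',1]$. The margins are uniform. The law is PRDS, since the conditional law of the
other $p$-values given $p_i=u$ is stochastically nondecreasing in $u$. On the first
event, $\hatm/m\le q'/x'+o_P(1)$, where $q'=\int_0^{x'}g<q$. Let $t=\min(x',\lambda)$.
The number $k$ of $p$-values at most $t$ satisfies $k/m\to t/x'$. Hence
$p_{(k)}\le t\le t_k$ with probability tending to one, and $\liminf_m\FDR\ge x'$.

\medskip\noindent\textit{Part} (b). As a function of the null statistics,
$(\theta-\bar g)_+$ is bounded and supermodular, because it is a convex function of a
sum of nonincreasing functions of single coordinates. The expectation of such a function
of a Gaussian vector does not decrease when the correlations increase and the margins
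are kept fixed [\citet{MS}]. We may therefore bound it in the equicorrelated model. There
$E[\bar g\mid U]=Y$ and $E(\bar g-Y)^2\le(\int g^2-1)/n$. Finally,
\[
 E(\theta-\bar g)_+\le E(\theta-Y)_++\tfrac12E|\bar g-Y| ,
\]
and the Cauchy--Schwarz inequality completes the proof.\qed

\supp{Reduction to latent factors.}

Fix a $\rho$-bounded sequence. For $I\subseteq\{1,\dots,n\}$ let
$N_I(t)=\#\{i\in I:p_i\le t\}$, and let $V_I$ be the number of rejections in $I$.
Rejected $p$-values are at most $qR/\hatm$, so
\begin{equation}\label{eq:link}
 \frac{V_I}{R^+}\le\min\Bigl\{1,\frac qX\sup_{t>0}\frac{N_I(t)}{nt}\Bigr\}
 =\min\Bigl\{1,\frac{q|I|}{nXS_I}\Bigr\}.
\end{equation}
Integrating \eqref{eq:simes} gives
\begin{equation}\label{eq:Lambda}
 E\min(1,s/S_I)\le\Lambda(s):=C_0\,s\log(e/s),\qquad0<s\le1 .
\end{equation}
For $\hatm=m$ these two steps are the linking argument of \citet{Su}.

The next lemma combines the principal factor approximation of \citet{FHG}, see also
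\citet{AS}, with a bound on the factor loadings.

\begin{lemma}\label{lem:factor}
On an enlarged probability space there are standard normal variables $W_1,\dots,W_n$,
jointly Gaussian with $Z$, and a deterministic set $J$ of $n-o(n)$ indices, with the
following properties.

\textup{(a)} For any deterministic sets $I=I_n$,
\[
 \sup_t\frac1n\Bigl|N_I(t)-\sum_{i\in I}F_{W_i}(t)\Bigr|\to0
 \qquad\text{in probability.}
\]
\textup{(b)} $\Cov(Z_i,W_j)=\sqrt\rho\,\Cov(W_i,W_j)$ for distinct $i,j\in J$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$, and let $L$ be the part of the spectral decomposition of $\Sigma$
with eigenvalues above $\eps n$. Its rank is at most $1/\eps$, so
$L_{ij}=\langle b_i,b_j\rangle$ for vectors $b_i$ in the unit ball of
$\mathbb R^{\lfloor1/\eps\rfloor}$. Put $J=\{i:L_{ii}\le\rho+\eps\}$.

Partition the ball into finitely many cells of diameter at most $\eps/2$. Let $G$ be the
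set of $i\notin J$ whose $b_i$ lies in a given cell. Then $L_{ij}>\rho+\eps/2$ on
$G\times G$. Since $\Sigma-L$ is positive semidefinite, the average of $\Sigma_{ij}$ over
$G\times G$ also exceeds $\rho+\eps/2$. So at least $\eps|G|^2/2$ of these entries exceed
$\rho$, which forces $|G|=o(n)$. Thus $|J|=n-o(n)$ for fixed $\eps$. This remains true if
$\eps=\eps_n\to0$ slowly enough, and we make such a choice.

Put $L'=\rho L/(\rho+\eps)$ and $Q=\Sigma-L'$. The matrix $Q$ is positive semidefinite,
with trace at most $n$ and norm at most $\eps n/\rho$. Therefore
\[
 n^{-2}\sum_{i,j}|Q_{ij}|\le n^{-1}(\operatorname{tr}Q^2)^{1/2}\le(\eps/\rho)^{1/2}\to0 .
\]
For $i\in J$ we have $L'_{ii}\le\rho$ and $Q_{ii}\ge\sigma^2$. Write $Z=Y+D$ with
independent $Y\sim N(0,L')$ and $D\sim N(0,Q)$. With further independent standard normal
variables $\zeta_i$, define
\[
 W_i=\rho^{-1/2}\{Y_i+(\rho-L'_{ii})^{1/2}\zeta_i\}\quad(i\in J),
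 \qquad W_i=\zeta_i\quad(i\notin J).
\]
Part (b) is immediate.

For (a) we may assume that $I\subseteq J$. Given $Y$, the variables $\one\{p_i\le t\}$ and
$F_{W_i}(t)$ have the same mean, and the $F_{W_i}(t)$ are independent. The correlation of
functions of two jointly Gaussian variables is at most the absolute correlation of the
variables [\citet{Geb}]. So the conditional covariance of the $i$th and $j$th indicators
is at most $|Q_{ij}|/\sigma^2$. Chebyshev's inequality now gives (a) for each fixed $t$.

For uniformity, note that the $F_{W_i}$ with $|W_i|\le K$ are uniformly Lipschitz by
\eqref{eq:dens}, and that the expected fraction of the remaining indices is $2\Pb(K)$.
Since both terms in (a) are monotone in $t$, a finite grid suffices.
\end{proof}

For $0<\theta<1$, let $v_\theta$ be the smallest $v$ such that at least $\theta n$ indices
have $[W_i]\le v$. By Markov's inequality,
\begin{equation}\label{eq:quant}
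 \Pr(v_\theta>v)\le d\,\Pb(v)/(1-\theta),\qquad v\ge0 .
\end{equation}

\begin{lemma}\label{lem:est}
Fix $\theta\in(0,1)$.

\textup{(a)} A regular monotonic estimator satisfies $X\ge\theta T(v_\theta)-o_P(1)$.

\textup{(b)} An additive estimator satisfies
$X\ge\min\{1,n^{-1}\sum_{i\le n}T([W_i])\}-o_P(1)$. In particular,
$X\ge\min\{1,\theta T(v_\theta)\}-o_P(1)$.
\end{lemma}

\begin{proof}
(a) Fix $v$. On the event $v_\theta\le v$, Lemma~\ref{lem:factor} shows that at least
$\theta n\{1-F_v(t)\}-o_P(n)$ null $p$-values exceed $t$, uniformly in $t$. Keep the
$\lfloor\theta n\rfloor$ largest null $p$-values and delete all other $p$-values. This does
not increase $\hatm$. The empirical distribution function of what remains is at most
$F_v+o_P(1)$. By regularity, $X\ge\theta T(v)-o_P(1)$ on this event. Apply this on a finite
grid of values $v$, and use \eqref{eq:quant} and the continuity of $T$.

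(b) The function $g_K=\min(g,K)$ is bounded and monotone. By Lemma~\ref{lem:factor},
\[
 \frac1n\sum_{i\le n}g_K(p_i)=\frac1n\sum_{i\le n}\int g_K\,dF_{W_i}+o_P(1).
\]
Since $EF_{W_i}(t)=t$, replacing $g_K$ by $g$ on the right adds a nonnegative term with mean
$\int_0^1(g-K)_+$, which tends to zero as $K\to\infty$. Finally,
$\int g\,dF_w\ge T([w])$.
\end{proof}

Very small $p$-values are not controlled by Lemma~\ref{lem:factor}. They are negligible when
there is a common factor.

\begin{lemma}\label{lem:small}
Let $U$ be standard normal and jointly Gaussian with $Z$, with
$\rho/2\le\Cov(Z_i,U)^2\le\rho$ for all $i\in I$. For fixed $K$, as $t_0\to0$,
\[
 E\Bigl[\one\{|U|\le K\}\sup_{0<t\le t_0}\frac{N_I(t)}{nt}\Bigr]\to0 ,
\]
uniformly in $n$, $I$ and the joint law.
\end{lemma}

\begin{proof}
The supremum is at most $n^{-1}\sum_{i\in I}\one\{p_i\le t_0\}/p_i$. Given $U=u$ with
$|u|\le K$, the density of $Z_i$ is at most $\sigma^{-1}\exp\{-(|z|-K)_+^2/(2-\rho)\}$.
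Also $1/p(z)\le C(1+|z|)e^{z^2/2}$. The product of these bounds is integrable, and dominated
convergence applies.
\end{proof}

\supp{The upper bound in Theorem~\ref{thm:main}.}

Write $w=w_q$, $x=\Pb(w)$ and $y_0=e^{w^2/2}$. By \eqref{eq:wq},
\begin{equation}\label{eq:scale}
 q/T(w)=d\sigma/y_0=O(wx).
\end{equation}
Below, $o_P(1)$ refers to $n\to\infty$ with $q$ fixed and small. The symbols $o(\cdot)$ and
$O(\cdot)$ refer to $q\to0$, uniformly over $\rho$-bounded sequences. We call a contribution
to the FDR \emph{negligible} if its $\limsup_n$ is $o(x)$.

We use two standard properties of the regularly varying function $\psi$
[\citet{BGT}, Section~1.5]. The convergence $\psi(sy)/\psi(y)\to s^{-\gamma}$ is uniform for
$s$ in compact subsets of $(0,\infty)$. Moreover, by Potter's bounds, for every $\eps>0$
\begin{equation}\label{eq:potter}
 (1+\eps)^{-1}(y/y')^{\gamma+\eps}\le\psi(y')/\psi(y)\le(1+\eps)(y/y')^{\gamma-\eps}
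\end{equation}
whenever $y'\ge y$ and $y$ is large enough.

Put $\eta=w^{-\gamma-5}$, $\delta=w^{-3/2}$ and $\kappa=1+10/\gamma$. Define $w_\pm>0$ by
\[
 e^{w_-^2/2}=w^{-\kappa}y_0,\qquad e^{w_+^2/2}=wy_0 .
\]
Then $w_\pm=w+o(1)$, $\Pb(w_-)=O(w^\kappa x)$ and $\Pb(w_+)=o(x)$. By \eqref{eq:potter},
\begin{equation}\label{eq:Tpm}
 \eta\,T(w_-)=w^{5+o(1)}T(w),\qquad T(w_+)/\eta=w^{5+o(1)}T(w).
\end{equation}

\medskip\noindent\textit{Step 1: nearly all factors must be large.}
Let $A$ be the event that fewer than $\eta n$ indices have $[W_i]\le w_-$. Outside $A$,
Lemma~\ref{lem:est} gives $X\ge\eta T(w_-)-o_P(1)$. By \eqref{eq:link},
\eqref{eq:Lambda}, \eqref{eq:scale} and \eqref{eq:Tpm}, the limiting contribution of $A^c$ is
at most
\[
 \Lambda\bigl(2q/\{\eta T(w_-)\}\bigr)=w^{-2+o(1)}x ,
\]
which is negligible.

\medskip\noindent\textit{Step 2: there must be a dominant factor.}
Let $r_{ij}=\Cov(W_i,W_j)$. Call an ordered pair $(i,j)$ \emph{loose} if
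$[r_{ij}]\le1-\delta$. For a loose pair, the Gaussian tail bound applied to $W_i+W_j$ (when
$d=1$) or to $\pm W_i\pm W_j$ (when $d=2$) gives
\begin{equation}\label{eq:pair}
 \Pr([W_i]>w_-,\,[W_j]>w_-)\le2e^{-w_-^2/(2-\delta)}\le2e^{-w_-^2/2}e^{-\delta w_-^2/4}.
\end{equation}
Suppose that there are more than $3\eta n^2$ loose pairs. On $A$, at least $\eta n^2$ of them
realize the event in \eqref{eq:pair}. By Markov's inequality, $\Pr(A)$ is at most $1/\eta$ times
the right side of \eqref{eq:pair}. This is $o(x)$, because $e^{-\delta w_-^2/4}$ decays faster
than any power of $w$. Along such $n$ the whole FDR is negligible.

We may therefore assume that there are at most $3\eta n^2$ loose pairs. For large $n$ there is
then an index $j\in J$ such that
\[
 I=\{i\in J\setminus\{j\}:[r_{ij}]>1-\delta\}\qquad\text{satisfies}\qquad|I|\ge(1-5\eta)n .
\]
Both $j$ and $I$ are deterministic. Put $U=W_j$, $r_i=r_{ij}$ and
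$s_i=(1-r_i^2)^{1/2}$, so that $s_i^2\le2\delta$ for $i\in I$.

\medskip\noindent\textit{Step 3: localization.}
Let $B=\{|[U]-w|\le1\}$. Clearly $\Pr([U]>w+1)=o(x)$. Suppose that $i\in I$ and $[W_i]>w_-$.
Then $[r_iW_i]\ge(1-\delta)w_-\ge w-1/2$. The difference $U-r_iW_i$ is independent of $W_i$ and
has variance at most $2\delta$. Hence
\[
 \Pr([W_i]>w_-,\,[U]<w-1)\le2\Pb(w_-)\,e^{-1/(16\delta)}=o(x).
\]
On $A$, at least $n/2$ indices $i\in I$ have $[W_i]>w_-$. Markov's inequality now gives
$\Pr(A\setminus B)=o(x)$.

The true nulls outside $I$ are also negligible. By \eqref{eq:quant},
$\Pr(v_{1/2}>w_+)=o(x)$. On the complementary event, $X\ge T(w_+)/2-o_P(1)$. Apply
\eqref{eq:link} and \eqref{eq:Lambda} to these at most $5\eta n$ nulls. On that event their
limiting contribution is at most $\Lambda(15\eta q/T(w_+))=w^{-2+o(1)}x$.

It remains to bound $E[\one_{A\cap B}V_I/R^+]$.

\medskip\noindent\textit{Step 4: a single statistic bounds the number of small $p$-values.}
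Define
\[
 M=\frac1{|I|}\sum_{i\in I}e^{W_i^2/2}.
\]
Write $W_i=r_iU+s_i\xi_i$, where the $\xi_i$ are standard normal and jointly independent of $U$.
The event $B$ says that $U$ lies in one of $d$ intervals of length $2$. For such an interval
$\mathcal U$ put
\[
 H=\frac1{|I|}\sum_{i\in I}\ \sup_{u\in\mathcal U}
 \exp\Bigl\{\frac{(r_iu+s_i\xi_i)^2-u^2}2\Bigr\}.
\]
Then $H$ is independent of $U$, and $M\le He^{U^2/2}$ when $U\in\mathcal U$. If $r^2+s^2=1$, then
\[
 \exp\Bigl\{\frac{(ru+s\xi)^2-u^2}2\Bigr\}\phi(\xi)=\phi(r\xi-su).
\]
Take the supremum over $u\in\mathcal U$ and integrate in $\xi$. This gives
\begin{equation}\label{eq:H}
 EH=\frac1{|I|}\sum_{i\in I}\frac{1+2s_i\phi(0)}{|r_i|}=1+o(1).
\end{equation}
In particular, $M\one_B$ is bounded in probability for fixed $q$.

For $t\ge t_0$ we bound $N_I(t)$ by Lemma~\ref{lem:factor}(a) and \eqref{eq:dens}. For $t\le t_0$
we use Lemma~\ref{lem:small}, which applies by Lemma~\ref{lem:factor}(b). Letting $t_0\to0$, we get
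\begin{equation}\label{eq:count}
 \sup_{t>0}\frac{N_I(t)}{nt}\le\frac{M+1}{d\sigma}+o_P(1)\qquad\text{on }B .
\end{equation}

\medskip\noindent\textit{Step 5: the same statistic bounds the estimator.}
Put $k=1$ in case (a) of the theorem and $k=2$ in case (b). On $A$ we have
$M\ge e^{w_-^2/2}/2$, and this bound tends to infinity as $q\to0$. We claim that
\begin{equation}\label{eq:X}
 X\ge(1-o(1))\,k^{-1-\gamma}\psi(M)-o_P(1)\qquad\text{on }A .
\end{equation}
In case (b), at least half of the indices in $I$ have $e^{W_i^2/2}\le2M$.
Lemma~\ref{lem:est}(a) with $\theta=(1-5\eta)/2$ gives $X\ge\theta\psi(2M)-o_P(1)$, and
\eqref{eq:X} follows.

In case (a) we use a tangent line. For every $\eps\in(0,1)$ and all large $M$,
\begin{equation}\label{eq:tangent}
 \psi(y)\ge(1-\eps)\,\psi(M)\,(1+\gamma-\gamma y/M)\qquad\text{for all }y\ge1 .
\end{equation}
To see this, put $s=y/M$ and $s_0=(1+\gamma)^{-1/\gamma}$. For $s\ge1+1/\gamma$ the right side is
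not positive. For $s_0\le s\le1+1/\gamma$, use uniform convergence and
$s^{-\gamma}\ge1+\gamma-\gamma s$. For $s<s_0$, use
$\psi(y)\ge\psi(s_0M)\ge(1-\eps)(1+\gamma)\psi(M)$.

Now $T([W_i])\ge\psi(e^{W_i^2/2})$. Averaging \eqref{eq:tangent} over $y=e^{W_i^2/2}$, $i\in I$,
gives $n^{-1}\sum_iT([W_i])\ge(1-5\eta)(1-\eps)\psi(M)$. Since $\psi(M)<1$ for small $q$,
Lemma~\ref{lem:est}(b) yields \eqref{eq:X}.

\medskip\noindent\textit{Step 6: integration over the dominant factor.}
Fix $\eps\in(0,\gamma)$. Put $\gamma'=\gamma-\eps$ and $b=(1+\eps)^2k^{1+\gamma}$. Insert
\eqref{eq:count} and \eqref{eq:X} in \eqref{eq:link}. The $o_P(1)$ term in the denominator causes no
difficulty, since $M$ is bounded in probability on $B$. Using $q/(d\sigma)=\psi(y_0)/y_0$, we obtain
for small $q$
\[
 \frac{V_I}{R^+}\le\min\{1,\,b\,(M/y_0)^{1+\gamma'}\}+o_P(1)\qquad\text{on }A\cap B .
\]
Here \eqref{eq:potter} is used when $M<y_0$. When $M\ge y_0$ the minimum equals $1$ and the bound is
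trivial.

On each interval $\mathcal U$ substitute $\ell=(u^2-w^2)/2$, so that
$\phi(u)\,|du|=\phi(w)e^{-\ell}\,d\ell/|u|$. Since $H$ is independent of $U$,
\begin{align*}
 E\bigl[\one\{U\in\mathcal U\}\min\{1,b(M/y_0)^{1+\gamma'}\}\bigr]
 &\le\frac{\phi(w)}{w-1}\,E\int_{\mathbb R}\min\{1,b(He^\ell)^{1+\gamma'}\}e^{-\ell}\,d\ell\\
 &=\frac{\phi(w)}{w-1}\,b^{1/(1+\gamma')}\Bigl(1+\frac1{\gamma'}\Bigr)EH .
\end{align*}
Sum over the $d$ intervals and use \eqref{eq:H}. Letting $q\to0$ and then $\eps\to0$ gives
$\limsup_{q\to0}\Fs(q)/\Delta(q)\le k$.\qed

\supp{The lower bound in Theorem~\ref{thm:main}.}

Keep the notation $w=w_q$, and consider the equicorrelated model with
\[
 \tau=d\,\Pb(w/\sqrt\rho),\qquad a=\frac{\tau\,T(w)}q=\frac{\tau e^{w^2/2}}{d\sigma}.
\]
Since $\rho<1$, both $\tau$ and $a$ tend to zero with $q$. Fix $\ell\in\mathbb R$, $\eps>0$ and
\[
 0<f<\min\{1,e^{(1+\gamma)\ell}/(1+\eps)\}.
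\]
Condition on $[U]=u:=(w^2+2\ell)^{1/2}$. The null $p$-values are then i.i.d.\ $F_u$, and
\[
 X\le(1+a)T(u)+o_P(1).
\]
For an additive estimator this follows from the law of large numbers and $g(0)\le T(u)$. For a regular
monotonic estimator, replace the zeros by fresh draws from $F_u$, which can only increase $\hatm$.

Define $t(r)=qr/\{(1+\eps)T(u)\}$ for $a\le r\le a/(1-f)$. Since $T(u)\sim e^{-\gamma\ell}T(w)$, the
ratio $t(r)/\tau$ stays between positive constants as $q\to0$. Hence $t(r)<\lambda$ for small $q$, and
$t(r)=d\,\Pb(z)$ with $z=w/\sqrt\rho+O(1/w)$. Mills' ratio and \eqref{eq:lr} give, uniformly in $r$,
\[
 \frac{F_u(t(r))}{t(r)}\ge\frac{\Pb((z-\sqrt\rho\,u)/\sigma)}{d\,\Pb(z)}
 \sim\frac{e^{u^2/2}}{d\sigma}=\frac{e^\ell\,T(w)}q .
\]
So there is $f'>f$ such that, for small $q$ and all $r$ in the range,
\[
 a+F_u(t(r))\ge a+f'r\ge r+(f'-f)a .
\]
Fix such a $q$ with $a<\eps$. With probability tending to one, $t_i\ge t(i/n)$ for all $i$ with $i/n$ in
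this range. By the Glivenko--Cantelli theorem, with probability tending to one we then have
$p_{(i)}\le t_i$ for every $i\le an/(1-f)$. Both procedures reject all of these hypotheses, and only
$\lceil an\rceil$ hypotheses are nonnull. Thus $V/R^+\ge f-o_P(1)$.

Apply Fatou's lemma, first as $n\to\infty$ and then as $q\to0$, with the substitution of Step~6. Since
$\eps$ and $f$ were arbitrary,
\[
 \liminf_{q\to0}\frac{\Fe(q)}{d\,\Pb(w)}
 \ge\int_{\mathbb R}\min\{1,e^{(1+\gamma)\ell}\}\,e^{-\ell}\,d\ell=1+\frac1\gamma .
\]
Finally, \eqref{eq:wq} says that $y_0/\psi(y_0)=d\sigma/q$. So $y_0=q^{-1/(1+\gamma)+o(1)}$, and
$\Delta(q)=q^{1/(1+\gamma)+o(1)}$.\qed

\supp{Proofs of Theorem~\ref{thm:all} and Example~\ref{ex}.}

For $u\ge0$ let $h(u)=\sup_tF_u(t)/t$, a nondecreasing function. Take $z=u/\sqrt\rho$. Since
$\Pb/\phi$ is decreasing,
\[
 h(u)\ge\frac{\Pb(\sigma z)}{d\,\Pb(z)}\ge\frac{\phi(\sigma z)}{d\,\phi(z)}=\frac{e^{u^2/2}}d .
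\]
Hence $u_*=\inf\{u\ge0:q\,h(u)>T(u)\}$ is finite.

Consider the equicorrelated model with $a=0$, given $[U]=u>u_*$. There is a $t$ with $qF_u(t)>tT(u)$. Let
$i$ be the number of $p$-values at most $t$. With probability tending to one, $i\ge1$ and
$p_{(i)}\le t\le t_i$. Therefore $\Fz(q)\ge\Pb(u_*)$. If $u_*\le3$, the theorem follows by taking $C$ large.

If $u_*>3$, put $v=u_*-1/u_*$. Then $q/T(v)\le1/h(v)\le2e^{-v^2/2}$. Apply Lemma~\ref{lem:est}(a) with
$\theta=1/2$, together with \eqref{eq:link}, \eqref{eq:Lambda} and \eqref{eq:quant}. This gives
\[
 \Fs(q)\le4\Pb(v)+\Lambda(6e^{-v^2/2})\le C'u_*^3\,\Pb(u_*)
\]
with an absolute constant $C'$. We have $u_*^2\le2\log\{1/\Pb(u_*)\}$, and the function
$x\mapsto x\{\log(e^2/x)\}^{3/2}$ is increasing on $(0,1]$. This proves Theorem~\ref{thm:all}.

For Example~\ref{ex}, let $\hatm=m$ and let $I$ be the set of all true nulls. In the equicorrelated model
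with $a=0$, the Glivenko--Cantelli theorem, \eqref{eq:dens} and Lemma~\ref{lem:small} give
\[
 \sup_t\frac{N_I(t)}{nt}\le\frac{e^{U^2/2}+1}{d\sigma}+o_P(1).
\]
A rejection requires the left side to be at least $1/q$. Hence
$\Fz(q)\le\Pr(e^{U^2/2}\ge d\sigma/q-1)=O(q/\sqrt{\log(1/q)})$.

Next take independent nulls and $\lfloor\sqrt n\rfloor$ nonnull hypotheses. Let $p_{\min}$ be the smallest
null $p$-value and put $k=\lceil mp_{\min}/q\rceil$. Set $k-1$ nonnull $p$-values to $0$, which is possible
with probability tending to one, and set the others to $1$. Then $p_{\min}$ is rejected and
$V/R^+\ge1/k$. Since $mp_{\min}$ converges in law to a standard exponential variable,
\[
 \Fs(q)\ge\sum_{1\le k\le1/q}\frac{q\,e^{-1}}k\ge e^{-1}q\log(1/q).
\]
This completes the verification of the example.\qed

\end{document}
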